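# How Accurate Must a Surrogate Model Be to Reproduce the Solution Landscape?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network surrogate of an energy is known to reproduce a given nondegenerate saddle point. We determine how accurate it must be to reproduce the whole solution landscape: all critical points, their indices and their gradient flow connections. We first prove a quantitative form of Smale's transversality theorem with the optimal exponent. In a generic family of Morse energies, in any dimension and with any number of parameters, an error $\varepsilon$ can change the landscape on at most a fraction $\varepsilon^{1-o(1)}$ of the parameters. Consequently, the optimal failure probability for learning the landscape from $N$ noisy energy values is $N^{-1/2+o(1)}$. We then drop all nondegeneracy assumptions and find a dichotomy. In two dimensions, after a Gaussian perturbation of size $\delta$ of an arbitrary energy, accuracy polynomial in $\delta$ suffices with high probability. In every higher dimension, there are balls of radius $\delta$ in which every energy requires accuracy $\exp(-\delta^{-c})$, even to decide which minimum a transition state leads to.

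## 1. Introduction

The minima and saddle points of an energy describe the states of a physical system, and the connections between them describe its transitions. The resulting directed graph is called the solution landscape [3]. It is commonly computed by high-index saddle dynamics (HiSD) [2]. The improved HiSD of Su, Wang, Zhang, Zhao and Zheng [4] follows the connecting trajectories of the gradient flow, and these are the connections studied here.

Often the energy is known only through data. Liu, Zhang and Zhao [1] proposed fitting a neural network and running HiSD on the fit. They proved that an accurate surrogate has a saddle near a given true saddle, and that the iteration converges to it locally. Their purpose, however, is global. For a parametric energy $E(x;\alpha)$ they observed identical true and learned landscapes, and they drew molecular transition pathways from learned energies. The local theory does not justify this use, because a connection can change while every critical point stays fixed.

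The qualitative picture is classical. Morse–Smale gradient flows are generic [5] and structurally stable [6], so a generic energy has some positive tolerance. Palis and Takens [7] and Dias Carneiro and Palis [8] described the bifurcations of generic families with one and two parameters. Chen, Genovese and Wasserman [12] estimated the Morse–Smale complex of a fixed function from data, and Chattopadhyay, Vegter and Yap [13] gave a certified planar algorithm; both assume the Morse–Smale property. Yomdin's quantitative genericity theorems concern critical points [9, 11] and periodic orbits [10]. To our knowledge, no corresponding estimate was known for connecting trajectories in general families.

In this paper we estimate the tolerance $\rho(E)$, the $C^2$ distance from $E$ to the energies that are not Morse–Smale. There are three main results.

1. **The optimal exponent in every dimension** (Theorem 3.5 and its corollaries). For a generic smooth family of Morse energies, the parameters with $\rho<\varepsilon$ have measure at most $\varepsilon^{1-o(1)}$. This converts a bound on the $L^2$ loss into a guarantee for the entire landscape, and gives the optimal exponent for learning it from noisy values.
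2. **A uniform polynomial bound for $d=2$** (Theorem 4.3). For every $E$ with $\|E\|_{C^3}\le1$ and a fixed Gaussian field $\xi$, we have $\rho(E+\delta\xi)\ge(\beta\delta)^C$ with probability at least $1-\beta$.
3. **No such bound for $d\ge3$** (Theorem 5.3). There are uniformly smooth energies, all with the same critical points and Hessians, such that every energy within distance $\delta$ of them has $\rho\le\exp(-\delta^{-c})$.

The first proof makes the universal moduli space argument of Morse theory [22] quantitative and combines it with Yomdin's theorem. The second result is a smoothed analysis in the sense of Spielman and Teng [14]. The third realizes final state sensitivity [21] robustly inside a gradient flow, using Plykin's attractor [15].

Section 2 fixes the setting. Sections 3, 4 and 5 prove the three results, and Section 6 concludes.

## 2. Solution Landscape of a Surrogate Model

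We work on the flat torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, the natural domain of dihedral angles. The norm $\|E\|_{C^k}$ is the supremum of the operator norms of the derivatives of order at most $k$. Balls $B(p,r)$ are closed. A *trajectory* of $E$ is a nonconstant solution on $\mathbb R$ of
$$\dot x=-\nabla E(x),$$
and $\varphi_t$ denotes the flow.

The *solution landscape* of a Morse function has the critical points as vertices, labelled by their indices. It has an arrow $p\to q$ when some trajectory runs from $p$ to $q$. The function is *Morse–Smale* if all stable and unstable manifolds meet transversally. Define
$$\rho(E)=\inf\{\|W-E\|_{C^2}: W\in C^2 \text{ is not Morse–Smale}\}.$$

If $\|E_{NN}-E\|_{C^2}<\rho(E)$, the segment from $E$ to $E_{NN}$ consists of Morse–Smale functions. The critical points continue along it, and by structural stability [6] this continuation preserves indices and arrows. We then say that the two energies have *the same landscape*. In particular, the surrogate has no missing or spurious saddle points.

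For $0<\mu\le1\le M$, let $\mathcal K(\mu,M)$ be the set of $V$ satisfying
$$\|V\|_{C^3}\le M,\qquad \max\{|\nabla V(x)|,\ \sigma_{\min}(\nabla^2V(x))\}\ge\mu\quad\text{for all }x.$$
Here $\sigma_{\min}$ is the least singular value. Every $C^3$ Morse function lies in such a class.

**Lemma 2.1.** *Let $V\in\mathcal K(\mu,M)$ and $r=\mu/(200M)$. For $p\in\operatorname{Crit}V$ put $A_p=\nabla^2V(p)$. The balls $B(p,2r)$ are disjoint, $\|\nabla^2V-A_p\|\le\mu/100$ on $B(p,2r)$, and*
$$|\nabla V(x)|\ge\tfrac\mu2\min\{r,\operatorname{dist}(x,\operatorname{Crit}V)\}.\tag{2.1}$$

**Proof.** The Hessian is $M$-Lipschitz. This gives the Hessian bound and shows that $p$ is the only critical point in $B(p,4r)$. If $|\nabla V(x)|<\mu r/2$, then $\sigma_{\min}(\nabla^2V(x))\ge\mu$, and $y\mapsto y-\nabla^2V(x)^{-1}\nabla V(y)$ is a contraction of $B(x,2|\nabla V(x)|/\mu)$. Its fixed point is critical, which proves (2.1). ∎

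## 3. Stability Analysis of Solution Landscape in Arbitrary Dimension

We perturb the energy by finitely many members of a fixed dictionary.

**Assumption 3.1.** The functions $\psi_1,\psi_2,\dots$ are smooth, and their span is dense in $C^1(\mathbb T^d)$. For $a\in\mathbb R^n$ we write $\psi_a=\sum_{j\le n}a_j\psi_j$ and $E_a=E+\psi_a$.

By [19], the neurons $\tanh(w\cdot(\cos x,\sin x)+w_0)$ with rational weights satisfy this assumption. So do the trigonometric monomials.

We use the following quantitative Sard theorem.

**Lemma 3.2** (Yomdin [9]; [11, Chapter 9]). *Let $B\subset\mathbb R^{n+d}$ be a ball. Let $\pi:B\to\mathbb R^n$ be $C^k$, with derivatives of orders $1,\dots,k$ bounded by $C_0$. For $0<\varepsilon<1$, the image of*
$$\{u:\text{the $n$-th singular value of }D\pi(u)\text{ is at most }\varepsilon\}$$
*can be covered by $C\varepsilon^{-(n-1)-(d+1)/k}$ balls of radius $\varepsilon$. The constant depends only on $n,d,k,C_0$ and the radius of $B$.*

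This is Yomdin's bound $C\sum_{i=0}^n\lambda_1\cdots\lambda_i\,\varepsilon^{-i-(n+d-i)/k}$ with $\lambda_1=\dots=\lambda_{n-1}=C_0$ and $\lambda_n=\varepsilon$.

A trajectory can stay arbitrarily long near intermediate saddles, so the derivatives of the flow map are not bounded. The next two lemmas give estimates that do not depend on these waiting times. In both lemmas,
$$V\in\mathcal K(\mu,M),\qquad W\in C^2,\qquad \|W-V\|_{C^2}\le\mu r/8,$$
$\gamma$ is a trajectory of $W$, and $H(t)=\nabla^2W(\gamma(t))$. Constants depend only on $d,\mu,M$ and the dictionary. Let
$$\mathcal A=\{j\in\mathbb Z:|\dot\gamma(j)|\ge e^{-2M}\mu r/8\}.$$

**Lemma 3.3.** *The set $\mathcal A$ has at most $C$ elements, and the following hold.*

*(i) On each component of $\mathbb R\setminus\mathcal A$, for bounded continuous $f$, the equation $\dot v+Hv=f$ has a solution with $\|v\|_\infty\le C\|f\|_\infty$.*

*(ii) Every bounded solution on $\mathbb R$ of $\dot z=Hz$ or of $\dot z=-Hz$ satisfies*
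$$|z(t)|\le C\|z\|_\infty e^{-c\operatorname{dist}(t,\mathcal A)}.$$
*In particular, $\gamma$ has length at most $C$.*

**Proof.** Since $\ddot\gamma=-H\dot\gamma$ and $\|H\|\le2M$, the speed changes by a factor of at most $e^{2M}$ in unit time. Also $\int|\dot\gamma|^2\le\max W-\min W\le4M$. This bounds the size of $\mathcal A$.

On a component of length one, both assertions are immediate. On any other component, every point is within distance one of an integer outside $\mathcal A$. Hence $|\nabla V(\gamma)|\le\mu r/4$ there. By (2.1), $\gamma$ stays in a single ball $B(p,r)$, and $\|H-A_p\|\le\mu/50$.

By roughness of exponential dichotomies [17, Lecture 4], the equations $\dot z=\pm Hz$ have dichotomies with uniform constants on this component. The associated Green's function gives (i), and the dichotomy estimates give (ii). For the length, take $z=\dot\gamma$. ∎

For $v\in C^1$ and $b\in\mathbb R^n$ define
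$$L_\gamma(v,b)=\dot v+Hv+\nabla\psi_b(\gamma).$$
The main step is that a fixed finite part of the dictionary makes all these operators uniformly surjective.

**Lemma 3.4.** *There is $n_0$, independent of $V,W,\gamma$, such that for every bounded continuous $f:\mathbb R\to\mathbb R^d$ the equation $L_\gamma(v,b)=f$ has a solution with $b\in\mathbb R^{n_0}$ and $\|v\|_{C^1}+|b|\le C\|f\|_\infty$.*

**Proof.** Let $\|f\|_\infty\le1$. It suffices to solve the equation with error at most $1/2$, since a geometric series then gives an exact solution.

Solve $\dot v_0+Hv_0=f$ on each component by Lemma 3.3(i). The jumps $J_j=v_0(j+)-v_0(j-)$, $j\in\mathcal A$, are bounded. Let $\Phi(t,t')$ be the propagator of $\dot z=-Hz$. Let $\chi$ be smooth, equal to $0$ for $t\le-1/4$ and to $1$ for $t\ge1/4$. The function
$$v_1=v_0+\sum_{j\in\mathcal A}\big(\chi(t-j)-\mathbf 1_{t>j}\big)\Phi(t,j)J_j$$
has no jumps and satisfies
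$$\dot v_1+Hv_1=f+g,\qquad g=\sum_{j\in\mathcal A}\chi'(t-j)\Phi(t,j)J_j.$$
The residual $g$ is uniformly bounded and Lipschitz, and is supported within distance $1/4$ of $\mathcal A$.

We cancel $g$ by a gradient, using the energy as a clock. The function $e(t)=W(\gamma(t))$ is strictly decreasing, and $|\dot e|\ge c$ within distance $1/2$ of $\mathcal A$. Therefore the formulas
$$P_i(e(t))=g_i(t)\cos\gamma_i(t),\qquad Q_i(e(t))=g_i(t)\sin\gamma_i(t),\qquad i=1,\dots,d,$$
extended by zero, define uniformly Lipschitz functions on $\mathbb R$. Mollify them at a small fixed scale. The resulting functions $\hat P_i,\hat Q_i$ are bounded in $C^2$, are within $1/(8d)$ of $P_i,Q_i$, and are supported in $e(\mathcal A+[-\frac12,\frac12])$. Set
$$h(x)=\sum_{i=1}^d\big[\hat P_i(W(x))\sin x_i-\hat Q_i(W(x))\cos x_i\big].$$
Then $\|h\|_{C^2}\le C$. Since $\nabla W(\gamma)=-\dot\gamma$, differentiation gives
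$$|\nabla h(\gamma(t))-g(t)-\sigma(t)\dot\gamma(t)|\le\tfrac14\qquad\text{for all }t,$$
where the scalar function $\sigma$ is continuous, uniformly bounded and supported in $\mathcal A+[-\frac12,\frac12]$.

Thus $v_2(t)=\dot\gamma(t)\int_{-\infty}^t\sigma$ is bounded in $C^1$, and $\dot v_2+Hv_2=\sigma\dot\gamma$. Bounded subsets of $C^2$ are precompact in $C^1$. By Assumption 3.1, there are a fixed $n_0$ and a vector $b\in\mathbb R^{n_0}$ with $|b|\le C$ and $\|\psi_b+h\|_{C^1}\le1/4$. It follows that $\|L_\gamma(v_1+v_2,b)-f\|_\infty\le1/2$. ∎

We can now prove the quantitative transversality theorem.

**Theorem 3.5.** *Let $n\ge n_0$, $k\ge d+2$ and $0<\theta<1-(d+1)/k$. For every $E\in C^{k+1}(\mathbb T^d)$ and $\varepsilon>0$,*
$$\operatorname{Leb}\{a\in\mathbb R^n:\ |a|\le1,\ E_a\in\mathcal K(\mu,M),\ \rho(E_a)<\varepsilon\}\le C\varepsilon^\theta.\tag{3.1}$$
*The constant is independent of $\varepsilon$, and depends on $E$ only through an upper bound for $\|E\|_{C^{k+1}}$.*

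**Proof.** We may assume that $\varepsilon$ is small. Constants may now also depend on $n$, $k$ and the bound for $\|E\|_{C^{k+1}}$.

*Step 1: reduction to an interval of logarithmic length.* Let $a$ belong to the set in (3.1). There is a function $W$ with $\|W-E_a\|_{C^2}\le\varepsilon$ that is not Morse–Smale. It is Morse, so it has a nontransversal trajectory $\gamma$.

A nonzero vector normal to both invariant manifolds at $\gamma(0)$ generates a bounded solution of the adjoint equation $\dot\eta=H\eta$; see [18]. By Lemma 3.3(ii), $\eta$ decays at infinity. After scaling and a time translation,
$$|\eta(0)|=\|\eta\|_\infty=1,\qquad\|\eta\|_{L^1}\le C.$$
The same lemma shows that $|\eta(j)|>\varepsilon$ for at most $C\log(1/\varepsilon)$ integers $j$. Hence there are integers $t_-<0<t_+$ with
$$|t_\pm|\le C\log(1/\varepsilon),\qquad|\eta(t_\pm)|\le\varepsilon.$$
Put $I=[t_-,t_+]$, and call $(\gamma|_I,a)$ a *witness*.

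Define $\mathbf m\in\mathbb R^n$ by $\mathbf m_j=\int_I\eta\cdot\nabla\psi_j(\gamma)$. Integration by parts gives
$$\Big|\int_I\eta\cdot L_\gamma(v,b)-\mathbf m\cdot b\Big|\le2\varepsilon\|v\|_\infty.\tag{3.2}$$
Apply this to the solution of $L_\gamma(v,b)=\eta$ from Lemma 3.4. Since $\int_I|\eta|^2\ge c$, we obtain
$$|\mathbf m|\ge c.\tag{3.3}$$

*Step 2: covering the witnesses.* Fix $r_1>0$. We claim that the witnesses fall into at most $(\log(1/\varepsilon))^{C(r_1)}$ classes, each having a single interval $I$ and diameter at most $r_1$ in the $C^1(I)\times\mathbb R^n$ distance.

The curves have bounded length and speed. For a small $r'>0$, mark $t_-$ and the successive times at which the arclength has increased by $r'$. The number of marks is bounded. Record $I$, and record $a$, the marked times and the marked positions to precision $r'$. The number of records is at most a power of $\log(1/\varepsilon)$. Two curves with the same record are uniformly $Cr'$-close. By their differential equations, their derivatives are $(Cr'+2\varepsilon)$-close. This proves the claim.

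*Step 3: one chart for each class.* Choose a witness $(\gamma_0,a_0)$ in a class. Define
$$\mathcal F:C^1(I,\mathbb R^d)\times\mathbb R^n\to C(I,\mathbb R^d),\qquad \mathcal F(v,b)=\dot\gamma_0+\dot v+\nabla E_{a_0+b}(\gamma_0+v).$$
Its derivatives of orders $1,\dots,k$ are bounded on the unit ball, independently of $I$. For each witness in the class, $\tilde z=(\gamma-\gamma_0,a-a_0)$ satisfies
$$\|\tilde z\|\le r_1,\qquad\|\mathcal F(\tilde z)\|\le\varepsilon,\qquad\|D\mathcal F(\tilde z)-L_\gamma\|\le\varepsilon.\tag{3.4}$$

By Lemma 3.4, $D\mathcal F(0)$ is surjective with a uniform bound. Its kernel has dimension $n+d$, because $b$ and $v(t_-)$ are free. An Auerbach basis identifies this kernel with $\mathbb R^{n+d}$ and gives a projection $\Pi$ onto it, with bounds depending only on $n+d$.

The derivative at $0$ of $\Theta=(\Pi,\mathcal F)$ therefore has a uniformly bounded inverse. The inverse function theorem gives a local inverse of $\Theta$, with radius and $C^k$ bounds independent of the class. On a ball of fixed radius in $\mathbb R^{n+d}$ define
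$$z(u)=(v(u),b(u))=\Theta^{-1}(u,0),\qquad\pi(u)=a_0+b(u).$$
Choose $r_1$ small in terms of these uniform constants. For a witness $\tilde z$ and $u=\Pi\tilde z$, (3.4) gives
$$\|z(u)-\tilde z\|\le C\varepsilon,\qquad|\pi(u)-a|\le C\varepsilon.\tag{3.5}$$

*Step 4: the point $u$ is nearly critical for $\pi$.* Let $e$ be a unit vector. Since $\mathcal F\circ z=0$, (3.4) and (3.5) imply $\|L_\gamma Dz(u)e\|_\infty\le C\varepsilon$. By (3.2) and $\|\eta\|_{L^1}\le C$,
$$|\mathbf m\cdot D\pi(u)e|\le C\varepsilon.$$
In view of (3.3), the $n$-th singular value of $D\pi(u)$ is at most $C\varepsilon$. By Lemma 3.2 and (3.5), the parameters of one class lie in a set of measure at most $C\varepsilon^{1-(d+1)/k}$. Summing over the classes proves (3.1). ∎

Note that $n_0$ does not depend on $k$. For smooth families we may therefore let $\theta$ tend to one.

**Corollary 3.6.** *Let $K\subset\mathbb R^m$ be a compact cube. Let $E(x;\alpha)$ be smooth on $\mathbb T^d\times K$ and Morse for every $\alpha$. There are $n$ and $a_*>0$ such that, for almost every $a\in\mathbb R^n$ with $|a|\le a_*$, the family $V_\alpha=E(\cdot\,;\alpha)+\psi_a$ satisfies*
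$$\operatorname{Leb}\{\alpha\in K:\rho(V_\alpha)<\varepsilon\}=O(\varepsilon^\theta)\qquad\text{for every }\theta<1.\tag{3.6}$$
*If two Morse–Smale members of this family have nonisomorphic landscapes, the measure is at least $c\varepsilon$ for small $\varepsilon$.*

**Proof.** For some $\mu$ and $M$, a $C^3$ neighborhood of the family lies in $\mathcal K(\mu,M)$. Take $n=n_0$, and then take $a_*$ small. Let $\nu_a(\varepsilon)$ be the measure in (3.6). Theorem 3.5 and Fubini's theorem give $\int\nu_a(\varepsilon)\,da\le C\varepsilon^{\theta'}$ for every $\theta'<1$. Thus $\sum_j2^{j\theta}\nu_a(2^{-j})$ is finite for almost every $a$, simultaneously for all rational $\theta<1$. Monotonicity in $\varepsilon$ gives (3.6).

For the lower bound, choose two translates $\alpha_0+B$ and $\alpha_1+B$ of a small ball on which the landscapes are constant and nonisomorphic. For each $w\in B$, the segment from $\alpha_0+w$ to $\alpha_1+w$ contains a zero of $\rho$. Since $\rho$ is Lipschitz, $\rho<\varepsilon$ on a subsegment of length $c\varepsilon$. Integrate over $w$. ∎

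The next corollary applies (3.6) to the $L^2$ loss used in [1] and to noisy data.

**Corollary 3.7.** *Let $V_\alpha$ be a smooth family satisfying (3.6).*

*(i) Let $j\ge3$. Suppose that $E_{NN}(x,\alpha)$ has $C^j$ norm at most $M'$ and $L^2$ error at most $\varepsilon\le1$ on $\mathbb T^d\times K$. Then it has the same landscape as $V_\alpha$ outside a set of parameters of measure at most $C\varepsilon^\theta$, for every*
$$\theta<\frac{j-2}{j+(d+m)/2}.$$
*The constant depends on the surrogate only through $M'$.*

*(ii) Let $\alpha$ be uniformly distributed on $K$. Observe $V_\alpha$ on a uniform grid of $N$ points, with independent standard Gaussian noise. For every $\theta<1/2$, some surrogate computed from these data has the wrong landscape with probability $O(N^{-\theta})$. If the family contains two nonisomorphic Morse–Smale landscapes, every method fails with probability at least $cN^{-1/2}$.*

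**Proof.** (i) The Gagliardo–Nirenberg inequality bounds the $C^2$ error by $C\varepsilon^{(j-2)/(j+(d+m)/2)}$. Apply (3.6).

(ii) Fit a trigonometric polynomial of degree $N^\lambda$ by least squares, with $\lambda>0$ small. By smoothness, the bias decays faster than every power of $N$. There are $O(N^{d\lambda})$ coefficients, each with Gaussian error of variance $O(1/N)$. The $C^2$ error is therefore $O(N^{-1/2+(d+3)\lambda})$, except with probability $O(1/N)$. Now apply (3.6). By [19], the fit may be replaced by a tanh network with the same error bound.

For the lower bound, divide each segment in the preceding proof into $J=\lceil C\sqrt N\rceil$ equal steps. By Pinsker's inequality, the laws of the data at adjacent points are at total variation distance at most $1/2$. Some adjacent pair has nonisomorphic landscapes, so the failure probabilities at the $J+1$ points sum to at least $1/2$. Integrating over $w$ bounds the average failure probability below by $c/(J+1)$. ∎

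## 4. Polynomial Accuracy in Two Dimensions

The constant in Theorem 3.5 depends on $\mu$. We now show that for $d=2$ there is a polynomial bound with no nondegeneracy assumption. Both molecular examples in [1] are two-dimensional.

Fix an integer $s\ge6$, and let
$$\xi=\sum_{k\in\mathbb Z^2}(1+|k|^2)^{-s/2}g_ke_k.$$
Here $(e_k)$ is the real trigonometric orthonormal basis, and the $g_k$ are independent standard Gaussians. The field is stationary, $\mathbb E\|\xi\|_{C^3}<\infty$, and its Cameron–Martin space is $H^s$. Constants in this section depend only on $s$.

Write $\mathcal K=\mathcal K(\mu,1)$ and $r=\mu/200$. A *branch* is a trajectory that leaves an index-1 saddle. By Lemma 2.1, each $V\in\mathcal K$ has at most $C\mu^{-2}$ branches.

An assignment of Borel sets $S(V)\subset\mathbb T^2$ to $V\in\mathcal K$ is called *forward determined* if the following holds. Whenever $V,V'\in\mathcal K$ agree outside a closed disc containing no critical point of either, and the forward orbit of $x$ avoids that disc, we have $x\in S(V)$ if and only if $x\in S(V')$.

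The first lemma shows that branches avoid small sets of this kind, even though the sets depend on the random energy.

**Lemma 4.1.** *Let $S$ be forward determined, with $\operatorname{area}S(V)\le\omega$ for all $V\in\mathcal K$. Let $E\in C^3$, $V=E+\delta\xi$ and $0<g\le\mu$. The probability that $V\in\mathcal K$ and that some branch satisfies, after a time translation,*
$$|\dot x(0)|\ge g,\qquad x([0,1])\subset S(V),$$
*is at most $C\delta^{-1}g^{-s-13}\omega$.*

**Proof.** Let $c_0$ be a small absolute constant and $\ell=c_0g$. Fix a nonzero smooth radial function $\chi\ge0$ supported in the open unit disc. For $y$ in a $c_0\ell$-net and a coordinate vector $\nu$, put
$$G(u)=\chi(u)\,\nu\cdot u,\qquad h(x)=\ell^3G\big((x-y)/\ell\big),\qquad D=B(y,\ell).$$
There are at most $C\ell^{-2}$ such functions. They satisfy $c\le\|h\|_{C^3}\le C$ and $\|h\|_{H^s}\le C\ell^{-s}$.

*Step 1: one of these functions moves the branch sideways.* Suppose that the event occurs, and write $\dot x(0)=ve$ with $|e|=1$ and $v\ge g$. Choose $y$ with $|y-x(0)|\le c_0\ell$, and $\nu$ with $|\det(e,\nu)|\ge1/2$. Put $t_0=2\ell/v\le2c_0$.

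We have $-\nabla V=v(e+O(c_0))$ on $D$ and on $x([-t_0,t_0])$. Hence $D$ contains no critical point, and on $D$ the energy differs from $V(x(0))$ by at most $(1+O(c_0))\ell v$. At $x(\pm t_0)$ it differs by $(2+O(c_0))\ell v$. Since the energy decreases along the branch, the branch meets $D$ only for $|t|<t_0$.

Let $z$ be its first point in $D$. Let $\Xi(b,t)$ be the time-$t$ image of $z$ under the flow of $V+bh$. At $b=0$, the determinant $\mathcal J=\det(\partial_t\Xi,\partial_b\Xi)$ starts at zero and satisfies, along the branch,
$$\dot{\mathcal J}=-(\operatorname{tr}\nabla^2V)\,\mathcal J-\det(\dot x,\nabla h(x)).$$
Substitute $t=\sigma\ell/v$, and note that $\nabla\chi(\sigma e)$ is parallel to $e$. This gives
$$\int\det(\dot x,\nabla h(x))\,dt=\ell^3\Big(\det(e,\nu)\int\chi(\sigma e)\,d\sigma+O(c_0)\Big).$$
The integral of the absolute value is $O(\ell^3)$, and the integrating factor is $1+O(c_0)$ during the crossing. Thus $|\mathcal J(t)|\ge c\ell^3$ for $t\in[\frac12,1]$, with time counted from $z$.

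We have shown that the following event $\mathcal B_h$ occurs for some $h$:

- $V\in\mathcal K$, and $D$ contains no critical point;
- some branch first meets $D$ at a point $z$ such that, for all $t\in[\frac12,1]$, the point $\varphi_t(z)$ lies in $S(V)$, its forward orbit avoids $D$, and $|\mathcal J(t)|\ge c\ell^3$.

*Step 2: the probability of $\mathcal B_h$.* Write $V=V^\perp+bh$, where $b$ is independent of $V^\perp$ and is Gaussian with standard deviation $\delta/\|h\|_{H^s}$. Fix $V^\perp$, and put $V_b=V^\perp+bh$. Let $\mathfrak B$ be the set of $b$ for which $\mathcal B_h$ holds. If it is nonempty, choose $b_0\in\mathfrak B$.

The energies $V_b$, $b\in\mathfrak B$, have the same critical points, and the same branches up to their first meeting with $D$. There are therefore at most $C\mu^{-2}$ possible points $z$. Let $\mathfrak B_z$ be the part of $\mathfrak B$ associated with one of them, and let $\Xi_z(b,t)$ be the time-$t$ image of $z$ under the flow of $V_b$. Since $S$ is forward determined,
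$$\Xi_z\big(\mathfrak B_z\times[\tfrac12,1]\big)\subset S(V_{b_0}).$$

On the convex hull of $\mathfrak B$ we have $\|V_b\|_{C^3}\le1$. This interval thus has bounded length, and $\Xi_z$ is bounded in $C^2$ on its product with $[\frac12,1]$. Cut that rectangle into $C\ell^{-6}$ rectangles of diameter $c'\ell^3$, with $c'$ small. On each one meeting $\mathfrak B_z\times[\frac12,1]$, the map $\Xi_z$ is injective with Jacobian at least $c\ell^3/2$ in absolute value. Hence $\operatorname{Leb}\mathfrak B_z\le C\ell^{-9}\omega$.

The density of $b$ is at most $C\ell^{-s}/\delta$. Summing over $z$ and $h$ finishes the proof. ∎

**Lemma 4.2.** *Let $V\in\mathcal K$ and $0<g<r$. Let $S_1(V)$ consist of the points that lie in $B(q,r)$ for some index-1 saddle $q$ and flow into $B(q,g)$ without leaving $B(q,r)$. Then $\operatorname{area}S_1(V)\le C\mu^{-2}g$.*

**Proof.** Use orthogonal coordinates $(x_u,x_s)$ centered at $q$, along the unstable and stable directions. The difference $z$ of two solutions in $B(q,r)$ satisfies $\dot z=-(A_q+R(t))z$ with $\|R\|\le\mu/100$. It follows that $z_u^2-z_s^2$ and $4z_u^2-z_s^2$ are nondecreasing.

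Take two points $x,y\in S_1(V)\cap B(q,r)$ with equal stable coordinates, at distance $\Delta$. Follow them until one, say $x$, first lies in $B(q,g)$. At that time $z=y-x$ satisfies $|z_u|\ge\max\{|z_s|,\Delta\}$.

The point $y$ reaches $B(q,g)$ no earlier. Comparing it with the constant solution $q$ gives $4y_u^2-y_s^2\le4g^2$. Consequently,
$$|z_u|\le|y_u|+g\le\tfrac12|y_s|+2g\le\tfrac12|z_u|+\tfrac52g.$$
Thus $\Delta\le5g$. Integrate over the stable coordinate and sum over $q$. ∎

**Theorem 4.3.** *There is $C=C(s)$ such that, for every $E$ on $\mathbb T^2$ with $\|E\|_{C^3}\le1$ and all $\beta,\delta\in(0,\frac12]$,*
$$\mathbb P\big(\rho(E+\delta\xi)\ge(\beta\delta)^C\big)\ge1-\beta.$$

**Proof.** Put $\tau=\beta\delta$. We choose large constants $C_1,\dots,C_5$ in this order.

*Step 1: critical points.* Let $V=\tau^{C_1}(E+\delta\xi)$, whose noise amplitude is $\delta'=\tau^{C_1}\delta$. It suffices to bound $\rho(V)$ below. By Markov's inequality, $\|V\|_{C^3}\le1$ except with probability $\beta/4$.

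If this bound holds but $V\notin\mathcal K$, then $|\nabla V|$ and $\sigma_{\min}(\nabla^2V)$ are both at most $2\mu$ at some point of a $\mu$-net. At a fixed point, the gradient and Hessian of $\xi$ form a nondegenerate Gaussian vector. Given the gradient and the traceless part of the Hessian of $V$, the trace must lie in two intervals of length $O(\mu)$. The probability at one point is thus at most $C(\mu/\delta')^3$, and the net has $C\mu^{-2}$ points. With $\mu=\tau^{C_2}$ we obtain $\mathbb P(V\notin\mathcal K)\le\beta/2$.

*Step 2: branches keep away from saddles.* Parametrize each branch so that it first reaches distance $r/2$ from its saddle $p$ at time $0$. Let $g=\tau^{C_3}\le\mu r/8$. By (2.1), $V(x(0))\le V(p)-\mu r^2/32$, so the branch cannot return to $B(p,g)$. Nor can it enter $B(q,r)$ for a maximum $q$.

Suppose it reaches $B(q,g)$ for another saddle $q$. At its last preceding crossing of $\partial B(q,r)$, its speed is at least $\mu r/2$. It then stays in $S_1(V)$ for a time at least $\log(r/g)\ge1$. The assignment $S_1$ is forward determined. Lemmas 4.1 and 4.2, with speed threshold $\mu r/2$, bound the probability of this event by $\beta/4$ when $C_3$ is large.

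Outside this event, let $T$ be the first time the branch reaches $B(q,r/2)$ for a minimum $q$. On $[0,T]$ the speed is at least $g_1=\mu g/2$. Since the energy can drop by at most $2$, we have $T\le T_*=2/g_1^2$.

*Step 3: errors are amplified polynomially.* Define
$$S_2(V)=\{x:\det D\varphi_j(x)\ge\Lambda\text{ for some integer }0\le j\le T_*+1\}.$$
This assignment is forward determined. Its area is at most $CT_*/\Lambda$, because $\int\det D\varphi_j=4\pi^2$.

The logarithm of the Jacobian changes at rate at most $2$. So if $\det D\varphi_{t-t'}(x(t'))\ge e^4\Lambda$ for some $0\le t'\le t\le T$, then $x([t',t'+1])\subset S_2(V)$. By Lemma 4.1 with $\Lambda=\tau^{-C_4}$, this has probability at most $\beta/4$. From now on we exclude all three exceptional events.

In the plane, the bound on area expansion controls the full derivative. Write a solution of the variational equation as
$$w=a\,\dot x+b\,\dot x^\perp/|\dot x|^2.$$
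Then $b=\det(\dot x,w)$ is multiplied by the Jacobian of the flow, and substitution in the equation gives $|\dot a|\le C|b|/|\dot x|^2$. Therefore
$$\|D\varphi_{t-t'}(x(t'))\|\le\Gamma:=C\Lambda T_*g_1^{-2},\qquad0\le t'\le t\le T.\tag{4.1}$$

*Step 4: no nearby energy has a saddle connection.* Let $\|W-V\|_{C^2}\le\varepsilon=\tau^{C_5}$. Then $W$ is Morse. Each ball $B(p,r)$ contains exactly one of its critical points, close to $p$ and of the same index, and there are no others. If $W$ is not Morse–Smale, it has a trajectory $y$ between two index-1 saddles. Suppose that $y$ starts near $p$ and first reaches $\partial B(p,r)$ at time $0$.

On $(-\infty,0]$ consider
$$\dot e+A_pe=(\nabla W-\nabla V)(y)-\big[\nabla V(y+e)-\nabla V(y)-A_pe\big].$$
The operator on the left has a right inverse of supremum norm at most $2/\mu$, and the bracket is $\mu/100$-Lipschitz in $e$. The contraction principle gives a solution with $|e|\le4\varepsilon/\mu$.

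Then $x=y+e$ is a trajectory of $V$ that stays in $B(p,2r)$ for $t\le0$, so it is a branch of $p$. It has left $B(p,r/2)$ by time $0$, and hence (4.1) applies from then on. Until $x$ reaches $B(q,r/2)$ for a minimum $q$, the difference $e=x-y$ satisfies
$$|e(t)|\le\Gamma\Big(\frac{4\varepsilon}\mu+\int_0^t(\varepsilon+|e|^2)\Big).$$
For $C_5$ large, a continuity argument gives $|e|\le2\Gamma(4/\mu+T_*)\varepsilon\le r/4$. Thus $y$ enters $B(q,r)$. This ball is forward invariant for $W$ and contains only a minimum, a contradiction. Hence $\rho(V)\ge\varepsilon$. ∎

## 5. Exponential Accuracy in Three and Higher Dimensions

When $d\ge3$, the motion transverse to a trajectory can stretch and fold. We first show that a time-dependent gradient flow can approximate any such motion.

**Lemma 5.1.** *Let $f$ be a smooth orientation-preserving diffeomorphism of $\mathbb R^{d-1}$. On any ball, $f$ is a $C^1$ limit of time-one maps of equations*
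$$\dot Y=-\nabla_Yh(Y,t),\qquad h\in C_c^\infty(\mathbb R^{d-1}\times(0,1)).$$

**Proof.** We use the Lie bracket argument of control theory; compare [20]. Finite compositions of flows of compactly supported gradients are time-one maps of the stated form. By the product formulas for sums and commutators, their $C^1$ closure contains the flow of every field in the Lie algebra generated by these gradients.

We have
$$\nabla(\nabla u\cdot\nabla w)+[\nabla u,\nabla w]=2\nabla^2w\,\nabla u.$$
If $w=Y_i^2/2$ and $\partial_iu=\phi/2$ on a given ball, the right side is $\phi e_i$ there. So every smooth field agrees on that ball with an element of the Lie algebra. Finally, $f$ is smoothly isotopic to the identity. Approximate the field generating the isotopy by one that is piecewise constant in time. ∎

**Lemma 5.2.** *Let $d\ge3$. There are a smooth orientation-preserving diffeomorphism $f$ of $\mathbb R^{d-1}$, a bounded open set $U\ni0$, a $C^1(\overline U)$ neighborhood $\mathcal N$ of $f$, and $c>0$ with the following properties. Every member of $\mathcal N$ maps $\overline U$ into $U$. For all large $n$, all $f_1,\dots,f_n\in\mathcal N$ and all $|Y|\le c$, there are $Y_\pm\in U$ such that*
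$$|Y_\pm-Y|\le e^{-cn},\qquad\pm\big(f_n\circ\dots\circ f_1(Y_\pm)\big)_1\ge c.$$

**Proof.** There is a smooth diffeomorphism of the plane with a topologically mixing hyperbolic attractor whose unstable manifolds are one-dimensional [15], [16, §17.2]. Take its product with a linear contraction of $\mathbb R^{d-3}$, and call the attractor $\Omega$. Periodic points are dense in $\Omega$, and the stable manifold of each meets $\Omega$ in a dense set [16, Chapter 18].

Pass to an iterate $f$ and move the coordinates rigidly. We may then assume:

- $f$ preserves orientation;
- near $\Omega$, $Df$ maps a narrow unstable cone field strictly into itself and expands its vectors by a factor of at least $3$;
- $\Omega$ contains fixed points $P_-,0,P_+$ with $\pm(P_\pm)_1>2c$.

Fix a small $\ell_0>0$. Local stable manifolds are hypersurfaces of uniform size, uniformly transverse to the cones. Hence there is $\ell_1>0$ such that a curve of length $\ell_0$ tangent to the cones crosses $W^s_{\rm loc}(w)$ whenever $w\in\Omega$ is within $2\ell_1$ of its midpoint.

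Choose a neighborhood $U$ of $\Omega$, within distance $\ell_1$ of it, with $f(\overline U)\subset U$. Choose finite $\ell_1$-dense subsets of $\Omega$ lying in $W^s(P_+)$ and in $W^s(P_-)$. Their local stable manifolds converge uniformly to $P_\pm$ under iteration. So there is a fixed $j$ such that $f^j$ maps every such curve in $U$ to a curve meeting both $\{Y_1>2c\}$ and $\{Y_1<-2c\}$.

Take $\mathcal N$ so small that its members map $\overline U$ into $U$, preserve the cones and expand them by a factor of at least $2$, and that their $j$-fold compositions are $c$-close to $f^j$. For $Y$ near $0$, take a segment through $Y$ tangent to the cones, of length $2^{j-n}\ell_0$. After $n-j$ steps its length is at least $\ell_0$, and the last $j$ steps give $Y_\pm$. Decrease $c$ if necessary. ∎

**Theorem 5.3.** *Let $d\ge3$ and $k\ge3$. There are $c,C>0$ and, for all large $n$, smooth energies $E_n$ on $\mathbb T^d$ with $\|E_n\|_{C^k}\le C$ such that the following hold.*

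*(i) All $E_n$ have the same $3\cdot2^{d-1}$ critical points, which are nondegenerate, and all $E_n$ coincide on a fixed neighborhood of them.*

*(ii) Among these points are an index-1 saddle $p$ and a minimum $q_+$ with the following property. Put $\delta=n^{-4k}$. For every $V$ with $\|V-E_n\|_{C^2}\le\delta$, there are smooth functions $u_\pm$ with $\|u_\pm\|_{C^k}\le e^{-cn}$ such that the arrow $p\to q_+$ is present for $V+u_+$ and absent for $V+u_-$. Here critical points are identified with their continuations. In particular,*
$$\rho(V)\le\exp\big(-c\,\delta^{-1/(4k)}\big).$$

**Proof.** *Step 1: construction.* Use coordinates $(X,z)\in\mathbb T^{d-1}\times\mathbb T$. Choose a smooth $F:\mathbb T\to[-1,1]$ with a nondegenerate maximum $F(0)=1$ and a nondegenerate minimum $F(\pi)=-1$, such that $F=0$ on $[1,2]$ and $F'\ne0$ at all other points. The set $\{|F|<1/3\}$ has two components, $J\subset(0,\pi)$ and $J'\subset(\pi,2\pi)$. Choose smooth functions as follows:

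- $A:\mathbb R\to[0,1]$ vanishes on $(-\infty,\frac13]$ and equals $1$ on $[\frac23,\infty)$;
- $B\ge0$ is nonzero and supported in $J'$;
- $\zeta$ is supported in $J$, and $\zeta(z)=z$ near $[1,2]$.

Put
$$W_1=-\sum_{i\ge1}\cos X_i,\qquad W_2=\cos2X_1-\sum_{i\ge2}\cos X_i,$$
$$E_*=F(z)+\sigma\big[A(F(z))W_1(X)+A(-F(z))W_2(X)+B(z)\sin X_1\big].$$
Fix $\sigma>0$ so small that $|\partial_zE_*-F'|\le|F'|/2$.

By Lemma 5.1, choose $h$ whose time-one map lies in the interior of the neighborhood $\mathcal N$ of Lemma 5.2. With $\kappa=n^{-2k}$, define
$$E_n=E_*-\kappa\zeta(z)+\kappa n^{-3}\sum_{i=0}^{n-1}h\big(n^2X,\ n(z-1)-i\big).\tag{5.1}$$
The summands have disjoint supports in $\{1<z<2\}$, so $E_n$ is bounded in $C^k$. For large $n$ we have $\partial_zE_n\le-\kappa/2$ on $J$, and $E_n=E_*$ for $z\notin J$.

The critical points are therefore those of $W_1$ at $z=0$ and those of $W_2$ at $z=\pi$. This proves (i). The point $p=(0,0)$ has index one, and the points $q_\pm=(\pm\frac\pi2,0,\dots,0,\pi)$ are minima.

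*Step 2: the transverse motion.* Note that $\delta=\kappa^2$. The following estimates hold for all $V=E_n+v$ with $\|v\|_{C^2}\le2\delta$. Such a $V$ has only the continuations of the above critical points, each displaced by $O(\delta)$.

Fix a small $z_0>0$. For $z_0\le z\le\pi-z_0$, trajectories are graphs over $z$ and satisfy
$$\frac{dX}{dz}=\frac{\nabla_XV}{\partial_zV}.\tag{5.2}$$
Outside $[1,2]$, the right side for $E_n$ is a smooth field independent of $n$, which vanishes for $z\in J\setminus[1,2]$. The field for $V$ differs from it by $O(\kappa)$, together with its $X$-derivative.

On the $i$-th layer of $[1,2]$, put $Y=n^2X$ and $t=n(z-1)-i$. Then (5.2) becomes
$$\frac{dY}{dt}=-\frac{\nabla_Yh+n\kappa^{-1}\nabla_Xv}{1-n^{-2}\partial_th-\kappa^{-1}\partial_zv}.$$
This field and its $Y$-derivative converge uniformly to those of $-\nabla_Yh$. For large $n$, the passage maps $f_1,\dots,f_n$ of the layers therefore all belong to $\mathcal N$.

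*Step 3: steering one branch.* Now let $\|v\|_{C^2}\le\delta$, and consider the branch of $p$ along which $z$ increases. For $E_n$ it follows the axis $X=0$ until $z=1$. For $V$ it is $O(\delta)$-close to the axis at $z_0$, by Lipschitz dependence of the local unstable manifold. By Step 2 it is $O(\kappa)$-close up to $z=1$. It thus enters the layers at a point $Y=O(n^2\kappa)$, and Lemma 5.2 provides $Y_\pm$.

Fix a nonzero smooth $\omega\ge0$ supported in $J\cap(0,1)$, and let
$$u_b=\omega(z)\sum_ib_i\sin X_i.$$
For $|b|\le c\delta$, the preceding estimates apply to $V+u_b$. Let $X_b$ be the position of its branch at $z=1$. Differentiating (5.2) with respect to $b$ gives
$$D_bX_b=\Big(\int\frac{\omega}{F'}\,dz\Big)I+O(\kappa).$$
The integral is a fixed nonzero number, and $e^{-cn}=o(\delta)$. So there are $b_\pm=O(e^{-cn})$ with $n^2X_{b_\pm}=Y_\pm$.

Set $u_\pm=u_{b_\pm}$. These functions vanish on the layers, so they do not change the maps $f_i$. At $z=2$, the branch of $V+u_\pm$ therefore satisfies
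$$|X|\le Cn^{-2},\qquad\pm X_1\ge cn^{-2}.$$

*Step 4: the endpoints.* For $2\le z\le\pi-z_0$, the field (5.2) of $E_n$ is a nonnegative multiple of $-\nabla W_2$. It preserves the set where $cn^{-2}\le\pm X_1\le\pi/2$ and $|X_i|\le1/2$ for $i\ge2$. The perturbed branch differs from such a solution by $O(\kappa)=o(n^{-2})$. It therefore enters the box
$$\tfrac c2n^{-2}\le\pm X_1\le\tfrac{3\pi}4,\qquad|X_i|\le1\ \ (i\ge2),\qquad|z-\pi|\le z_0.$$
On each face, the inward component of $-\nabla E_n$ is at least $c'n^{-2}$, which is much larger than $\delta$. The box is thus forward invariant for $V+u_\pm$. Its only critical point is the continuation of $q_\pm$, so the branch ends there.

It remains to follow the other branch of $p$. For $E_*$, it runs along the axis until the term $B(z)\sin X_1$ moves $X_1$ into $(-\pi/2,0)$, and it then converges to $q_-$. Since $E_n=E_*$ along this branch and $q_-$ is a nondegenerate minimum, the same holds for $V+u_\pm$ when $n$ is large.

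Hence $p\to q_+$ is present for $V+u_+$ and absent for $V+u_-$. Decreasing $c$ absorbs the constant in the bound for $\|u_\pm\|_{C^k}$. ∎

**Corollary 5.4.** *Fix any $V$ as in Theorem 5.3(ii). Suppose a method makes $N$ adaptively chosen evaluations of the energy and its derivatives of order at most $k$, with independent standard Gaussian noise. If it decides whether $p\to q_+$ with probability at least $2/3$ for both $V+u_+$ and $V+u_-$, then $N\ge c\exp(c\,\delta^{-1/(4k)})$.*

**Proof.** By the chain rule, the relative entropy between the two laws of the data is at most $CNe^{-2cn}$. Their total variation distance must be at least $1/3$. Apply Pinsker's inequality. ∎

**Remark 5.5.** The energies $E_n$ satisfy the local hypotheses of [1, Section 3] at every critical point, with constants independent of $n$. The difficulty lies entirely in a plateau between the critical points, where the force has size $\sqrt\delta$. Moreover, HiSD with target index zero is the gradient flow. The sensitive arrow is therefore an arrow of the original downward search as well as of its improved version.

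## 6. Conclusions

We have estimated the accuracy a surrogate needs in order to reproduce an entire solution landscape. In a generic family of Morse energies, the fraction of parameters at risk is almost linear in the error, and the exponent one is optimal. Uniformly over smooth energies, a small random perturbation makes polynomial accuracy sufficient in two dimensions. In three or more dimensions there are energies for which no small perturbation achieves this.

The positive results concern gradient flow connections. They do not assert that the original HiSD with positive target index finds these connections, or that a particular optimizer attains a given loss. We leave open whether the $o(1)$ in the exponent can be removed, and whether Corollary 3.6 extends to generic families that cross degenerate critical points.
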